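\documentclass{svproc}
\usepackage{amsfonts,amsmath,algorithm,amssymb}
\RequirePackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\mainmatter
\title{On a short proof of the regret bound for continual single-index learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof for continual single-index learning}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Mai's regret bound for exponentially weighted aggregation in continual single-index learning. We shrink one simplex towards the competing index, and the bound follows from the fact that the final distribution of the algorithm gives the shrunken simplex mass at most one. No divergence, duality, concentration lemma or formula for the volume of a ball is needed. For the same algorithm and learning rate, the proof gives an explicit constant and removes the term $2d\log(d)$ from the original bound.
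\end{abstract}

\section{Introduction}

In continual learning, tasks arrive one after another, and the learner tries to exploit what they have in common. Alquier, Mai and Pontil \cite{amp} introduced for this purpose the meta-algorithm EWA-LL, which runs exponentially weighted aggregation (EWA) over a set of representations. Mai \cite{mai} studied the case where $T$ tasks share an index $\theta\in\mathbb{R}^d$ and each has its own link function. The main theorem there bounds the expected regret by
\begin{equation}
\label{eq_mai}
\frac{c_{(L_1,L_2,C,M)}\,d\log(T)+2d\log(d)}{\sqrt{T}}
+\frac1T\sum_{t=1}^T\beta(n_t),
\end{equation}
where $\beta(n_t)$ is the regret incurred inside task $t$.

The proof in \cite{mai}, which is the only one we know of, has two layers. The first is the PAC-Bayesian inequality \cite[Theorem 3.1]{amp}, which rests on Hoeffding's lemma and the variational formula for the Kullback--Leibler divergence. The second estimates this divergence for a truncated prior, using the volumes of the Euclidean and $\ell_1$ balls and Stirling's formula. The closest general result is due to Krichene, Balandat, Tomlin and Bayen \cite{kbtb}, see also \cite{krichene}, who analyse EWA on non-convex sets through dual averaging in a function space. It is stated for Lipschitz losses on a set of positive Lebesgue measure. Here the loss of the within-task algorithm may be discontinuous in $\theta$, and $\theta$ ranges over a sphere.

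In this paper, we prove \eqref{eq_mai} directly from the update rule, without either layer. The $\ell_1$-sphere consists of $2^d$ congruent flat simplices. A scaled copy of one of them therefore stays on the sphere, and its prior mass is known without computation. Apart from this, we only use $e^{-a}\le 1-a+a^2/2$ for $a\geq0$ and $1+a\le e^a$ for $a\in\mathbb{R}$.

The devices we combine are classical. Comparing EWA with a set of good experts through the prior mass of that set is in Freund and Schapire \cite{fs}, and the second-order bound on the normalizing constants is standard, see e.g. \cite{cbl,fk}. Shrinking a simplex towards the competitor is the idea of Blum and Kalai \cite{bk} for universal portfolios, see also \cite{hak}. Shrinking only a convex piece of a non-convex domain is the idea behind the ``uniformly fat'' sets of \cite{kbtb}. Our contribution is to show that these devices alone give a complete proof of \eqref{eq_mai}, in a sharper form.

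The rest of the paper runs as follows. Section \ref{sc_setting} recalls the model and the algorithm. The bounds are stated in Section \ref{sc_regret} and discussed in Section \ref{sc_conclusion}. The proof is in Section \ref{sc_proofs}.

\section{Continual single-index setting}
\label{sc_setting}

\subsection{Setting}

We work in the framework of \cite{mai}. Task $t\in\{1,\dots,T\}$ is an arbitrary fixed sequence of pairs $(x_{t,i},y_{t,i})\in\mathbb{R}^d\times\mathcal{Y}$, $1\le i\le n_t$. The learner sees $x_{t,i}$, announces a real number $\hat y_{t,i}$, and then pays $\ell(\hat y_{t,i},y_{t,i})$. It competes with the predictors $x\mapsto h_t(\theta^\top x)$. The index $\theta\in\Theta$ is the same for all tasks, while each link $h_t$ is chosen in a nonempty class $\mathcal{H}$ of $L_2$-Lipschitz functions from $\mathbb{R}$ to $\mathbb{R}$. On task $t$, such a predictor has average loss
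$$
F_t(\theta,h_t):=\frac1{n_t}\sum_{i=1}^{n_t}\ell\big(h_t(\theta^\top x_{t,i}),y_{t,i}\big).
$$

In \cite{mai} the indices satisfy $\|\theta\|_1=1$, while the prior is described as uniform on the unit $\ell_1$-ball. To cover both readings, we let $\Theta$ be either of the sets
$$
\{\theta\in\mathbb{R}^d:\|\theta\|_1=1\},
\qquad
\{\theta\in\mathbb{R}^d:\|\theta\|_1\le1\}.
$$
The prior $\pi_1$ is uniform on $\Theta$. That is, it is the normalized $k$-dimensional volume, with $k=d-1$ for the sphere and $k=d$ for the ball (counting measure if $k=0$).

\subsection{The randomized strategy}

The procedure analysed in \cite{mai} is recalled in Algorithm \ref{algo}. The within-task algorithms are arbitrary, except that their predictions must be measurable in $\theta$ for the update to make sense.

\begin{algorithm}[!ht]
\caption{EWA-LL with a common index \cite{amp,mai}}
\label{algo}
\begin{description}
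\item[Input] The prior $\pi_1$, a rate $\eta>0$, and for each task an online algorithm which, given $\theta\in\Theta$, outputs predictions $\hat y^\theta_{t,i}$ with average loss
$$\hat L_t(\theta):=\frac1{n_t}\sum_{i=1}^{n_t}\ell(\hat y^\theta_{t,i},y_{t,i}).$$
\item[Loop] For $t=1,\dots,T$
\begin{description}
\item[i] Sample an index $\hat\theta_t$ from $\pi_t$.
\item[ii] Process task $t$ with this index, at cost $\hat L_t(\hat\theta_t)$.
\item[iii] Set $\pi_{t+1}({\rm d}\theta):=z_t^{-1}e^{-\eta\hat L_t(\theta)}\pi_t({\rm d}\theta)$, where $z_t:=\int e^{-\eta\hat L_t}\,{\rm d}\pi_t$.
\end{description}
\end{description}
\end{algorithm}

The expected cost of task $t$ and the expected regret are
$$
m_t:=\int\hat L_t\,{\rm d}\pi_t,
\qquad
\overline{\mathcal{R}}:=\frac1T\sum_{t=1}^T m_t
-\inf_{\theta\in\Theta}\frac1T\sum_{t=1}^T\inf_{h_t\in\mathcal{H}}F_t(\theta,h_t).
$$

\section{Regret bounds}
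\label{sc_regret}

\subsection{Bound with expectation}

The hypotheses are those of \cite{mai}.

\begin{assumption}
\label{as_1}
Every input satisfies $\|x_{t,i}\|_2\le M$.
\end{assumption}

\begin{assumption}
\label{as_2}
For every $y$, the function $\ell(\cdot,y)$ is $L_1$-Lipschitz and takes its values in $[0,C]$.
\end{assumption}

As in \cite{mai}, the quality of the algorithm used inside task $t$ is measured by
$$
\beta(n_t):=\sup_{\theta\in\Theta}\Big\{\hat L_t(\theta)-\inf_{h\in\mathcal{H}}F_t(\theta,h)\Big\}.
$$

\begin{theorem}
\label{thm_main}
Let Assumptions \ref{as_1} and \ref{as_2} hold. For all $d\ge1$, $T\ge1$ and $\eta>0$,
\begin{equation}
\label{eq_general}
\overline{\mathcal{R}}\le
\frac{d\log(4T)}{2\eta T}+\frac{\eta C^2}{2}+\frac{2L_1L_2M}{\sqrt T}
+\frac1T\sum_{t=1}^T\beta(n_t).
\end{equation}
In particular, for $T\ge2$ and the rate $\eta=2/(C\sqrt T)$ chosen in \cite{mai},
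\begin{equation}
\label{eq_main}
\overline{\mathcal{R}}\le
\frac{(3C+4L_1L_2M)\,d\log(T)}{\sqrt T}+\frac1T\sum_{t=1}^T\beta(n_t).
\end{equation}
\end{theorem}

Since $2d\log(d)\ge0$ and $\Theta$ contains every $\theta$ with $\|\theta\|_1=1$, inequality \eqref{eq_main} gives \cite[Theorem 1]{mai}, with $c_{(L_1,L_2,C,M)}=3C+4L_1L_2M$. The proof is deferred to Section \ref{sc_proofs}.

\begin{remark}
Substituting $\eta=C^{-1}\sqrt{d\log(4T)/T}$ in \eqref{eq_general} gives the better rate
$$
\overline{\mathcal{R}}\le C\sqrt{\frac{d\log(4T)}{T}}+\frac{2L_1L_2M}{\sqrt T}
+\frac1T\sum_{t=1}^T\beta(n_t).
$$
\end{remark}

\begin{remark}
We have made two conventions explicit: $T\ge2$ in \eqref{eq_main}, and the supremum in $\beta(n_t)$ runs over the set that carries the prior. Without either of them, the bound \eqref{eq_mai} is false. To see this, take $\ell(a,y)=C\min(|a-y|,1)$.
\begin{itemize}
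\item Let $T=n_1=1$, $x_{1,1}=(1,0,\dots,0)^\top$ and $y_{1,1}=1$. Let $\mathcal{H}$ contain only the identity, and predict $\theta^\top x_{1,1}$. Then $\beta(n_1)=0$ and $\overline{\mathcal{R}}\ge C/2$, whereas \eqref{eq_mai} equals $2d\log(d)$ however large $C$ is.
\item Let $\pi_1$ be uniform on the solid ball, $\mathcal{H}=\{0\}$, and all labels be $0$. Predict $0$ if $\|\theta\|_1=1$ and $1$ otherwise. The within-task regret vanishes on the sphere, yet $\overline{\mathcal{R}}=C$ for every $T$.
\end{itemize}
\end{remark}

\subsection{Uniform bound}

For convex losses, the usual averaging argument \cite{amp,mai} removes the randomization. It gives the corresponding form of \cite[Theorem 2]{mai}.

\begin{corollary}
In the setting of Theorem \ref{thm_main}, suppose that the predictions $\hat y^\theta_{t,i}$ are $\pi_t$-integrable and lie in an interval on which each $\ell(\cdot,y)$ is convex. Then \eqref{eq_general} and \eqref{eq_main} also bound the regret of the deterministic forecasts $\hat y_{t,i}=\int\hat y^\theta_{t,i}\,\pi_t({\rm d}\theta)$.
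\end{corollary}

\begin{proof}
By Jensen's inequality, $\frac1{n_t}\sum_{i=1}^{n_t}\ell(\hat y_{t,i},y_{t,i})\le m_t$ for each $t$.
\qed
\end{proof}

\section{Discussion and Conclusion}
\label{sc_conclusion}

We obtained the regret bound of \cite{mai} from the single inequality $\pi_{T+1}(A)\le1$, for a suitable set $A$. Two choices account for the simplification. First, working with a set rather than a competing distribution removes the variational formula behind \cite{amp} and the convex duality behind \cite{kbtb,krichene}. Second, taking for $A$ a simplex rather than a Euclidean ball removes the volume calculation. This is the delicate point in \cite{mai}, where a $(d-1)$-dimensional volume is compared with a $d$-dimensional one, and it is the origin of the term $d\log(d)$. The simplex also needs no separate treatment when the competitor lies on an edge or at a vertex.

Our argument concerns the analysis only. It does not address the question, raised in \cite{mai}, of finding a computationally efficient version of the algorithm.

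\section{Proofs}
\label{sc_proofs}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}
Fix any $u\in\Theta$ and $h_1,\dots,h_T\in\mathcal{H}$, and put $\epsilon=1/\sqrt T\le 1$.

\medskip
\noindent\emph{A set of good indices.}
Let $\Delta$ be the intersection of $\Theta$ with a closed orthant containing $u$. It is convex, since $\|\cdot\|_1$ is linear on an orthant. Its $2^d$ images under sign changes have equal mass and cover $\Theta$, so $\pi_1(\Delta)\ge2^{-d}$. Put
$$
A:=(1-\epsilon)u+\epsilon\Delta .
$$
This is a copy of $\Delta$ scaled by $\epsilon$, and $A\subseteq\Delta$ by convexity. Hence
\begin{equation}
\label{eq_mass}
\pi_1(A)=\epsilon^k\pi_1(\Delta)\ge(\epsilon/2)^d=(4T)^{-d/2}.
\end{equation}
Each $\theta\in A$ has $\|\theta-u\|_2\le\|\theta-u\|_1\le2\epsilon$, so $|\theta^\top x_{t,i}-u^\top x_{t,i}|\le2\epsilon M$. By the definition of $\beta(n_t)$ and the Lipschitz properties of $\ell$ and $h_t$, for all $\theta\in A$,
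\begin{equation}
\label{eq_good}
\hat L_t(\theta)\le F_t(\theta,h_t)+\beta(n_t)
\le F_t(u,h_t)+2\epsilon L_1L_2M+\beta(n_t)=:b_t .
\end{equation}

\medskip
\noindent\emph{Its final mass is at most one.}
As $0\le\hat L_t\le C$, we have $e^{-\eta\hat L_t}\le1-\eta\hat L_t+\eta^2C^2/2$. Integrating against $\pi_t$ gives
$$
z_t\le1-\eta m_t+\eta^2C^2/2\le e^{-\eta m_t+\eta^2C^2/2}.
$$
Together with \eqref{eq_good}, the update rule then yields
$$
\pi_{t+1}(A)=\frac1{z_t}\int_A e^{-\eta\hat L_t}\,{\rm d}\pi_t
\ge e^{\eta(m_t-b_t)-\eta^2C^2/2}\,\pi_t(A).
$$
Applying this for $t=1,\dots,T$ and using \eqref{eq_mass}, we get
$$
1\ge\pi_{T+1}(A)\ge(4T)^{-d/2}\exp\Big(\eta\sum_{t=1}^T(m_t-b_t)-\frac{T\eta^2C^2}{2}\Big),
$$
that is,
$$
\frac1T\sum_{t=1}^T(m_t-b_t)\le\frac{d\log(4T)}{2\eta T}+\frac{\eta C^2}{2}.
$$
Since $u,h_1,\dots,h_T$ were arbitrary, this is \eqref{eq_general}.

Finally, for $\eta=2/(C\sqrt T)$ the first three terms of \eqref{eq_general} add up to
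$$
\frac{(C/4)\,d\log(4T)+C+2L_1L_2M}{\sqrt T}.
$$
If $T\ge2$, then $\log(4T)\le3\log(T)$ and $1\le2d\log(T)$, and \eqref{eq_main} follows.
\qed
\end{proof}

\end{document}
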